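# On Maximum Likelihood and Joint Selection in Logistic Mixed Models with Arbitrary Replicated or Low-Leverage Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large sample theory for generalized linear mixed models is usually developed one class of designs at a time. We show that, for the logistic link, rates of estimation and conditions for selection can be read off the linear mixed model underlying penalized quasi-likelihood. We assume that the number of parameters, the numbers of trials, and the means and variances of the linear predictors are bounded. We also assume that either every observation has at least two trials, or every leverage is at most a negative power of the sample size $N$. The random effects may otherwise be nested, crossed or correlated in any way.

When the random effects covariance matrices are bounded away from singularity, maximum likelihood attains the minimax rate for every linear combination of the parameters, and this is the rate of the linear model. For joint fixed and random effects selection, a criterion with penalty a suitable multiple of $\log N$ is consistent whenever the linear model separates the truth from underfitted models by a power of $N$. Under a further bound on variance ratios, diverging separation is both necessary and sufficient for consistent selection. The conclusions fail for binary responses with unrestricted designs. The proofs rest on a new convexity property of the marginal likelihood.

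**Keywords:** Brascamp–Lieb inequality; crossed random effects; minimax rate; model selection; penalized quasi-likelihood

## 1 Introduction

Mixed models are fitted to data whose random effects are nested, partially crossed, or linked through a pedigree. Hui (2021) proposed one framework for several sets of random effects, and used it to study estimation and joint selection by penalized quasi-likelihood when all cluster sizes grow. That framework raises a basic question: for which designs can the parameters be estimated, and the important effects selected, at all?

For linear mixed models, estimation is well understood. Jiang (1996) established consistency and asymptotic normality of restricted maximum likelihood under conditions on an explicit information matrix, without prescribing the layout. For non-normal responses the marginal likelihood has no closed form, and existing results rely on special structure. Independent clusters are treated by Nie (2007), Jiang et al. (2022), Ning et al. (2024) and Gao et al. (2026). Consistency of maximum likelihood in a crossed logistic model was open until the subset argument of Jiang (2013); see also Ekvall and Jones (2020). That argument uses independent subsets of the data which identify the parameters, and does not give the rates of the full data. Jiang (2025) obtains limiting distributions for crossed models. Information criteria are studied by Delattre et al. (2014) and Yu et al. (2018), among others. To our knowledge, no necessary and sufficient condition is available for logistic models with a general design.

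Penalized quasi-likelihood suggests an answer, since it replaces the model by a working linear mixed model with the same design (Breslow and Clayton, 1993). The resulting estimator is biased when clusters are small. In this article, we show that the working model nevertheless measures correctly how much the data can reveal.

We assume boundedness of the model, together with either two trials per observation or polynomially small leverages. We then bound the distance between two logistic mixed models in terms of the distance between their working models, with constants free of the design. For covariance matrices bounded away from singularity, this gives the minimax rate of every parameter and shows that maximum likelihood attains it. Under a bound on variance ratios, it also gives a necessary and sufficient condition for consistent joint selection.

The main obstacle is that a response with finitely many values reveals only finitely many features of the distribution of its linear predictor. We overcome this by proving that a Legendre transform of the marginal log-likelihood is convex in the covariance matrix. The inequality is a second-order analogue of those of Prékopa (1973) and Brascamp and Lieb (1976), which concern the mean.

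Our results concern the exact likelihood. We make no claim about its computational cost, or about the penalized quasi-likelihood estimator itself.

## 2 Logistic Mixed Models

Let $h(x)=e^x/(1+e^x)$. Conditional on $\eta\in\mathbb R^N$, the responses $y_1,\ldots,y_N$ are independent, and $y_i$ is binomial with $r_i$ trials and success probability $h(\eta_i)$. The linear predictor is $\eta=X\beta+\sum_{j=1}^JZ_jb_j$, with independent $b_j\sim\mathcal N(0,I_{n_j}\otimes\Sigma_j)$. Hence

$$\eta\sim\mathcal N(\mu,K),\qquad \mu=X\beta,\qquad K=\sum_{j=1}^JZ_j(I_{n_j}\otimes\Sigma_j)Z_j^\top .$$

The $Z_j$ are arbitrary real matrices, and we write $Z=(Z_1\ldots Z_J)$. The vector $\Psi$ collects $\beta$ and the $\mathrm{vech}(\Sigma_j)$, and ranges over a compact set $\Theta\subset\mathbb R^d$. The map $\Psi\mapsto(\mu,K)$ is linear. Let $p_\Psi(y)$ denote the marginal likelihood.

**Example 1. Crossed effects.** *Each $Z_j$ is the incidence matrix of a factor. Any set of cells may be observed. Cluster sizes may be bounded for some levels and diverge for others, and no connectivity is required.*

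**Example 2. Pedigree and spatial effects.** *The matrix $Z_1$ is a square root of a known correlation matrix, and $\Sigma_1$ is a scalar. There need not be any two independent responses.*

## 3 Maximum Likelihood Estimation

### 3.1 Set-up

The working model of penalized quasi-likelihood has mean $\mu$ and covariance $W^{-1}+K$, where $W$ is a diagonal matrix of weights. We set the weights to one and write $V=I+K$. Any weights bounded away from zero and infinity give equivalent results. For a vector $m$ and a symmetric matrix $M$, define

$$\|(m,M)\|_V^2=m^\top V^{-1}m+\mathrm{tr}\{(V^{-1}M)^2\}.$$

Apart from a factor of two in the second term, this is the Fisher information of $\mathcal N(\mu,V)$. The *working distance* between two parameter values is

$$\rho(\Psi_0,\Psi_1)=\|(\mu_1-\mu_0,\,K_1-K_0)\|_{\bar V},\qquad \bar V=(V_0+V_1)/2 .$$

It can be computed from the design without any integration.

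The link between the two models comes from the following result. Consider one trial per observation, with outcomes $w\in\{0,1\}^N$ and marginal log-likelihood $\ell(\mu,K)$. For $w-s\in(0,1)^N$, put

$$\Gamma(s,K)=\max_{\mu\in\mathbb R^N}\{\ell(\mu,K)-s^\top\mu\}.$$

Let $\mathcal Q(M,M')$ be the second derivative of $\Gamma$ with respect to $K$ in the directions $M$ and $M'$. Write $\langle\cdot\rangle$ for expectation over $\eta$ given $w$, at the maximizing $\mu$, and let $W=\mathrm{diag}\{h'(\eta_i)\}$.

**Lemma 1.** *The function $\Gamma(s,\cdot)$ is convex on the positive semidefinite cone. More precisely, for all symmetric $A$ and $M$,*

$$\{\mathrm{tr}(AM)\}^2\le 2\,\mathcal Q(M,M)\,\big\langle \mathrm{tr}[\{A(W^{-1}+K)\}^2]\big\rangle .$$

Thus the inverse curvature is at most the conditional mean of the inverse working information. For $N=1$, the convexity is a form of total positivity of order three (Karlin, 1968). The multivariate statement was suggested by the Hodge–Riemann relations for volumes of polytopes (McMullen, 1993; Timorin, 1999), although our proof does not use them.

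### 3.2 Estimation Consistency

We require the following conditions, in which $B$, $d$ and $\kappa\in(0,1]$ do not depend on $N$.

(C1) For all $i$ and all $\Psi\in\Theta$, we have $1\le r_i\le B$, $|\mu_i|\le B$ and $K_{ii}\le B$.

(C2) Either (a) $r_i\ge2$ for all $i$, or (b) the orthogonal projection onto the column space of $(X,Z)$ has all diagonal elements at most $N^{-\kappa}$.

Condition (C1) holds when the numbers of trials, the parameters and the Euclidean norms of the rows of $(X,Z)$ are bounded. Condition (C2a) places no restriction on the design. Condition (C2b) admits binary responses. For instance, a complete $n_1\times n_2$ table with crossed random intercepts and no covariates has leverages at most $n_1^{-1}+n_2^{-1}$.

**Theorem 1.** *Let $\Psi_0,\Psi_1\in\Theta$ have marginal likelihoods $p_0,p_1$ and working distance $\rho$.*

*(i) Under Condition (C1), $\sum_y(p_1^{1/2}-p_0^{1/2})^2\le C\rho^2$.*

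*(ii) Under Conditions (C1)–(C2), $\sum_y(p_0p_1)^{1/2}\le C_k(1+\rho)^{-k}$ for every $k>0$.*

*The constants depend only on $B$, $k$ and, under (C2b), $\kappa$.*

Two trials cannot be replaced by one in (C2a). If $r_i=1$, $\mu=0$ and $K=\sigma^2I$, the responses are independent fair coins for every $\sigma^2$, while $\rho^2$ is of order $N$ for distinct values.

To study the maximum likelihood estimator $\hat\Psi$, let $\Psi_0$ be the true value. We use one further condition, in which $a\ge0$ is fixed and $R\ge1$ may depend on $N$.

(C3) For all $\Psi\in\Theta$, we have $V_0/R'\preceq V\preceq R'V_0$, where $R'=R\{1+\rho(\Psi_0,\Psi)\}^a$.

Under (C1), this always holds with $R=1+BN$ and $a=0$. It holds with bounded $R$ if the eigenvalues of the $\Sigma_j$ are bounded away from zero and infinity. It also holds with bounded $R$, with zero variances allowed, if the eigenvalues of $K$ are bounded, as when cluster sizes are bounded.

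The exponent $a$ accommodates zero variances with large clusters. In a one-way layout with $n$ clusters of size $m$, a variance ratio above two forces $\rho^2\ge4n/9$. There $R$ can be taken bounded whenever $\log m=O(\log n)$.

**Theorem 2.** *Assume Conditions (C1)–(C3). Then for all $r\ge0$ and $k>0$,*

$$E_{\Psi_0}\sup_{\Psi\in\Theta:\ \rho(\Psi_0,\Psi)\ge r}\left(\frac{p_\Psi}{p_{\Psi_0}}\right)^{1/(2d)}\le C_kR^2(1+r)^{-k},$$

*where $C_k$ depends only on $B,\kappa,d,a$ and $k$. In particular, $\mathrm{pr}\{\rho(\Psi_0,\hat\Psi)\ge r\}\le C_kR^2(1+r)^{-k}$.*

For bounded $R$, both $\rho(\Psi_0,\hat\Psi)$ and the likelihood ratio statistic are $O_p(1)$. Under (C1)–(C2) alone, $\rho(\Psi_0,\hat\Psi)=o_p(N^\varepsilon)$ for every $\varepsilon>0$.

To express this as a rate, let $\mathcal I$ be the matrix of the quadratic form $\Psi\mapsto\|(\mu,K)\|^2_{I+ZZ^\top}$. Put $\sigma^2(c)=c^\top(I+\mathcal I)^{-1}c$.

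**Corollary 1.** *Let $\Theta=\{\|\beta\|\le B,\ B^{-1}I\preceq\Sigma_j\preceq BI\}$ with $B\ge2$. Suppose that the $r_i$ and the norms of the rows of $(X,Z)$ are at most $B$, and that Condition (C2) holds. Then for every $c\in\mathbb R^d$,*

$$C^{-1}\sigma^2(c)\le\inf_T\sup_{\Psi\in\Theta}E_\Psi(T-c^\top\Psi)^2\le\sup_{\Psi\in\Theta}E_\Psi(c^\top\hat\Psi-c^\top\Psi)^2\le C\sigma^2(c),$$

*where $T$ ranges over all estimators and $C$ depends only on $B,\kappa,d$. Hence $\hat\Psi$ is uniformly consistent if $\lambda_{\min}(\mathcal I)\to\infty$, and otherwise no estimator is.*

The eigenvalues of $\mathcal I$ may diverge at unrelated and arbitrarily slow rates. A well-determined combination keeps its optimal rate even when other combinations cannot be estimated.

## 4 An Information Criterion

A candidate model $\mathcal M$ specifies a subset of the fixed effect covariates and a subset of the covariates in each set of random effects. Let $\Theta(\mathcal M)$ contain the points of $\Theta$ at which all other elements of $\beta$, and all other rows and columns of the $\Sigma_j$, vanish. Writing $\dim(\mathcal M)$ for the number of free parameters, we choose $\hat{\mathcal M}$ to minimize

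$$\mathrm{IC}(\mathcal M)=-2\max_{\Psi\in\Theta(\mathcal M)}\log p_\Psi(y)+\gamma\dim(\mathcal M).$$

The choice $\gamma=\log N$ gives the criterion of Schwarz (1978).

Let $\mathcal M_0$ be the smallest model containing $\Psi_0$. We measure the difficulty of selection by the working distance to the nearest underfitted model,

$$\rho_{\min}=\min_{\mathcal M\not\supseteq\mathcal M_0}\ \inf_{\Psi\in\Theta(\mathcal M)}\rho(\Psi_0,\Psi).$$

The true value may depend on $N$, so weak effects are included.

## 5 Selection Consistency

**Theorem 3.** *Assume Conditions (C1)–(C2).*

*(i) If $\rho_{\min}\ge N^\varepsilon$ for some $\varepsilon>0$, and $\gamma=9d\log N$, then $\mathrm{pr}(\hat{\mathcal M}=\mathcal M_0)\to1$.*

*(ii) Suppose (C3) holds with bounded $R$. If $\rho_{\min}\to\infty$, $\gamma\to\infty$ and $\gamma=O(\log\rho_{\min})$, then $\mathrm{pr}(\hat{\mathcal M}=\mathcal M_0)\to1$.*

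*(iii) Suppose (C3) holds with bounded $R$, and $\rho_{\min}$ is bounded along a subsequence. Then there are values $\Psi_1$ in underfitted models such that, along this subsequence, any rule selecting $\mathcal M_0$ with probability tending to one under $\Psi_0$ also does so under $\Psi_1$.*

For bounded $R$, parts (ii) and (iii) show that joint selection is possible exactly when $\rho_{\min}$ diverges. Part (ii) also gives consistency with $\gamma=\log N$ when the separation is polynomial. Part (i) needs no condition on variance ratios, but we do not claim that its separation requirement is sharp.

## Supplementary Material

### S1. Notation and proof of Theorem 1(i)

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\Delta$ for the value at $\Psi_1$ minus the value at $\Psi_0$. The matrices $A$ and $M$ are symmetric. Test functions $F(\eta)$ are smooth, with derivatives of at most exponential growth. Unless stated otherwise, constants do not depend on $N$ or the design.

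Let $f(\eta)$ be the conditional likelihood, and put

$$u=\eta-\mu,\qquad \epsilon=\nabla\log f,\qquad W=-\nabla^2\log f,\qquad \chi=u+\epsilon .$$

Differentiating a Gaussian expectation with respect to $K$ in direction $M$ is the same as applying $\frac12\mathrm{tr}(M\nabla_\mu^2)$. We use this to define derivatives at singular $K$. The identities and inequalities below then extend from positive definite $K$ by continuity.

Gaussian integration by parts gives $KE(\nabla g)=E(ug)$ and $KE(\nabla^2g)K=E\{(uu^\top-K)g\}$. Applying these to $g=Ff$, we obtain

$$V\nabla_\mu E(Ff)=E\{(\chi F+\nabla F)f\},\tag{1}$$

$$V\{\nabla^2_\mu E(Ff)\}V=E\big[\{(\chi\chi^\top-K-W)F+\chi\nabla F^\top+\nabla F\chi^\top+\nabla^2F\}f\big].\tag{2}$$

Take $F=1$ and $A=V^{-1}MV^{-1}$. The score in direction $(m,M)$ is then the conditional mean, given $y$, of

$$m^\top V^{-1}(u+\epsilon)+\tfrac12\{u^\top Au-\mathrm{tr}(AK)\}+u^\top A\epsilon+\tfrac12\{\epsilon^\top A\epsilon-\mathrm{tr}(AW)\}.$$

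Given $u$, the $\epsilon_i$ are independent, centred and bounded, with variances $W_i$. For independent centred uniformly sub-Gaussian variables, a linear form with coefficient vector $b$ has $L_q$ norm at most $Cq^{1/2}\|b\|$. A centred quadratic form with matrix $A$ has $L_q$ norm at most $Cq\|A\|$, by the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Hence

$$(E|\mathrm{score}|^q)^{1/q}\le Cq\,\|(m,M)\|_V\qquad(q\ge2).\tag{3}$$

If $\rho\le1$, then $V\succeq\bar V/2$ on the segment joining the two parameter values. Integrating the derivative of $p^{1/q}$ along it gives

$$\Big(\sum_y|p_1^{1/q}-p_0^{1/q}|^q\Big)^{1/q}\le C\rho.\tag{4}$$

For $\rho>1$ this is trivial. The case $q=2$ is Theorem 1(i). ∎

### S2. The conditional distribution given one trial

In Sections S2–S4 there is one trial per observation, with outcomes $w$. The mean $\mu\in\mathbb R^N$ is now arbitrary, and $K_{ii}\le B$. Variances and covariances refer to $\langle\cdot\rangle$, and $\tilde F=F-\langle F\rangle$. Define

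$$\hat\eta=\langle\eta\rangle,\qquad \hat h_i=\langle h(\eta_i)\rangle,\qquad \omega_i=\{\hat h_i(1-\hat h_i)\}^{-1},\qquad\Omega=\mathrm{diag}(\omega_i),$$

$$s=\nabla_\mu\ell=w-\hat h,\qquad H=-\nabla^2_\mu\ell=\langle W\rangle-\mathrm{cov}(\epsilon).$$

Also put $e(F)=\sum_i(\partial_iF)^2/W_i$ and $\mathcal E(F)=\langle e(F)\rangle$. Equations (1)–(2) with $F=1$ give

$$VHV=K+\langle W\rangle-\mathrm{cov}(\chi).\tag{5}$$

**Lemma S1.**

*(a) $\mathrm{var}(F)\le\mathcal E(F)$, and $\langle\tilde F^q\rangle\le C_q\langle e(F)^{q/2}\rangle$ for $q=2,4,8,\ldots$.*

*(b) For every real $q$, $\langle e^{q|\tilde\eta_i|}\rangle\le C_q$ and $\langle W_i^q\rangle\le C_q\omega_i^{-q}$. Also $|\mathrm{logit}(\hat h_i)-\hat\eta_i|\le C$.*

*(c) $(v^\top\nabla_\mu\langle F\rangle)^2\le v^\top Hv\,\{\mathcal E(F)-\mathrm{var}(F)\}$ for every $v$.*

*(d) $0\prec H\preceq V^{-1}$, and $U=H^{-1}-K$ satisfies $UHU\preceq U\preceq\langle W^{-1}\rangle$.*

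*Proof.* Under a density proportional to $e^{-\phi}$ with $\nabla^2\phi\succ0$, the variance of $F$ is at most the mean of $\nabla F^\top(\nabla^2\phi)^{-1}\nabla F$ (Brascamp and Lieb, 1976). Here $\nabla^2\phi=K^{-1}+W$, which gives the first claim in (a). Applying that claim to $\tilde F^{q/2}$ gives

$$\langle\tilde F^q\rangle\le\langle\tilde F^{q/2}\rangle^2+(q/2)^2\langle\tilde F^{q-2}e(F)\rangle.$$

Hölder's inequality and induction complete (a).

The Brascamp–Lieb inequality also bounds the variance of $\eta_i$ by $B$ under every exponential tilt. Hence $\langle e^{q\tilde\eta_i}\rangle\le e^{q^2B/2}$. The logarithms of $h$, $1-h$ and $h'$ are 1-Lipschitz, so $\hat h_i$ and $1-\hat h_i$ are within constant factors of $h(\hat\eta_i)$ and $1-h(\hat\eta_i)$. Part (b) follows.

For (c), note that $v^\top\nabla_\mu\langle F\rangle=\langle v^\top\nabla F\rangle+\mathrm{cov}(v^\top\epsilon,F)$. Applying (a) to $v^\top\epsilon+cF$ gives, for every real $c$,

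$$2c\,v^\top\nabla_\mu\langle F\rangle\le v^\top Hv+c^2\{\mathcal E(F)-\mathrm{var}(F)\}.$$

This proves (c) and $H\succeq0$.

For (d), equation (5) gives $H\preceq V^{-1}$. Integration by parts gives $\hat\eta=\mu+Ks$ and $\mathrm{cov}(\eta)=K-KHK$. For $F=b^\top\eta$, we therefore have $\nabla_\mu\langle F\rangle=(I-HK)b$. If $Hv=0$, part (c) gives $v^\top b=0$ for all $b$, so $H\succ0$. Now $\nabla_\mu\langle F\rangle=HUb$, and (c) with $v=Ub$ yields $UHU+\mathrm{cov}(\eta)\preceq\langle W^{-1}\rangle$. The left side equals $U$. ∎

If $w-s\in(0,1)^N$, the function $\ell(\mu,K)-s^\top\mu$ is strictly concave and tends to $-\infty$ as $\|\mu\|\to\infty$. We may therefore use $(s,K)$ as coordinates in place of $(\mu,K)$. The advantage is that $\Omega$ depends on $s$ alone.

Let $\partial_z$ denote differentiation with respect to $s$ in direction $z$ at fixed $K$. Let $\partial_M$ denote differentiation with respect to $K$ in direction $M$ at fixed $s$. At fixed $\mu$, the derivatives of $\ell$ and $\langle F\rangle$ in direction $M$ are

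$$\tfrac12\{s^\top Ms-\mathrm{tr}(MH)\},\qquad \tfrac12\mathrm{tr}(M\nabla_\mu^2)\langle F\rangle+(Ms)^\top\nabla_\mu\langle F\rangle .$$

To keep $s$ fixed, $\mu$ must therefore move with velocity $-Ms+v_M$, where $v_M=-\frac12H^{-1}\nabla_\mu\mathrm{tr}(MH)$. It follows that

$$\partial_M\langle F\rangle=\tfrac12\mathrm{tr}(M\nabla_\mu^2)\langle F\rangle+v_M^\top\nabla_\mu\langle F\rangle,\tag{6}$$

$$Y_M:=-\tfrac12\partial_MH=\tfrac12HMH-\tfrac12(v_M^\top\nabla_\mu)H-\tfrac14\mathrm{tr}(M\nabla_\mu^2)H.\tag{7}$$

By the envelope theorem, $\partial_M\Gamma=\frac12\{s^\top Ms-\mathrm{tr}(MH)\}$, so $\mathcal Q(M',M)=\mathrm{tr}(M'Y_M)$.

When $F$ is a product of centred quantities, we hold the centring constants fixed on differentiating. This gives the correct first derivative of a covariance. Write $\|A\|_\omega=\|\Omega^{1/2}A\Omega^{1/2}\|$.

**Lemma S2.** *Let $A=V^{-1}MV^{-1}$ and $A'=V^{-1}M'V^{-1}$. Then*

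*(a) $|\partial_z\langle F\rangle|\le C\|\Omega^{1/2}z\|\,\mathcal E(F)^{1/2}$;*

*(b) $|\partial_M\langle F\rangle|\le C\|A\|_\omega\,\mathcal E(F)^{1/2}+\frac12|\langle\mathrm{tr}(A\nabla^2F)\rangle|$;*

*(c) $|\mathcal Q(M',M)-\frac12\mathrm{tr}(M'HMH)|\le C\|A'\|_\omega\|A\|_\omega$.*

*Proof.* Since $K\nabla_\mu\langle F\rangle=\mathrm{cov}(\eta,F)$,

$$-\partial_z\langle F\rangle=z^\top H^{-1}\nabla_\mu\langle F\rangle=\mathrm{cov}(z^\top\eta,F)+(Uz)^\top\nabla_\mu\langle F\rangle .$$

Part (a) follows from Lemma S1.

Next put $\Phi=\tilde\chi^\top A\tilde\chi-\mathrm{tr}(AW)$, where $\tilde\chi=\tilde\eta+\tilde\epsilon$. Lemma S1(a)–(b) gives $\langle(A\tilde\chi)_i^4\rangle^{1/2}\le C\sum_kA_{ik}^2\omega_k$. Moreover,

$$\partial_i\Phi=2(1-W_i)(A\tilde\chi)_i-A_{ii}W_i',$$

and $|W_i'|,|W_i''|\le W_i$. The Cauchy–Schwarz inequality now gives

$$\mathcal E(\Phi)+\langle\|A\tilde\chi\|^2\rangle+\langle\|\nabla^2\Phi\|^2\rangle\le C\|A\|_\omega^2.\tag{8}$$

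The same calculation gives $\mathcal E(\tilde\eta^\top A\tilde\eta)\le C\|A\|_\omega^2$.

By (1)–(2) and the quotient rule,

$$\mathrm{tr}(M\nabla_\mu^2)\langle F\rangle=\mathrm{cov}(F,\Phi)+2\langle\tilde\chi^\top A\nabla F\rangle+\langle\mathrm{tr}(A\nabla^2F)\rangle .$$

By (5), $\mathrm{tr}(MH)=\mathrm{tr}(AK)-\langle\Phi\rangle$. Thus $Hv_M=\frac12\nabla_\mu\langle\Phi\rangle$, and Lemma S1(c) gives $v_M^\top Hv_M\le\mathcal E(\Phi)/4$. Substituting into (6) and using Lemma S1(c) again proves (b).

For (c), let $\Phi'$ correspond to $A'$, and put $D=V-VHV$. By (5), $0\preceq D\preceq C\Omega$. Applying $\partial_M$ to (5) and taking the trace against $A'$ gives

$$2\mathcal Q(M',M)=\mathrm{tr}(M'HMH)-\mathrm{tr}(A'DAD)+\partial_M\langle\Phi'\rangle .$$

The last two terms are at most $C\|A'\|_\omega\|A\|_\omega$ in absolute value, by the bound on $D$, part (b) and (8). ∎

### S3. Proof of Lemma 1

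We use the process of Föllmer (1985), as in Lehec (2013), and the verification argument for stochastic Riccati equations (Bismut, 1976). By continuity, assume $K\succ0$.

*Step 1: an equation for $\mathcal Q$.* Legendre duality gives $H=(\nabla_s^2\Gamma)^{-1}$. Hence

$$\partial_M^2H=-H\{\nabla_s^2\mathcal Q(M,M)\}H+8Y_MH^{-1}Y_M.$$

For any fixed direction $M'$, we have $\partial_{M'}\mathcal Q(M,M)=\partial_M^2\partial_{M'}\Gamma=-\frac12\mathrm{tr}(M'\partial_M^2H)$. Therefore

$$\partial_{M'}\mathcal Q(M,M)=\tfrac12\mathrm{tr}\{HM'H\,\nabla_s^2\mathcal Q(M,M)\}-4\,\mathrm{tr}(M'Y_MH^{-1}Y_M).\tag{9}$$

At covariance zero, $H=W$, and (7) gives

$$\mathcal Q(M,M)=\tfrac12\mathrm{tr}\{(MW)^2\}+\tfrac14\sum_iM_{ii}^2\big(W_i'^2/W_i-W_i''\big)\ge\tfrac12\mathrm{tr}\{(MW)^2\},\tag{10}$$

because $W_i'^2/W_i-W_i''=2W_i^2$ for the logistic function.

*Step 2: boundedness.* We claim that the linear maps $M\mapsto Y_M$ and $M\mapsto H^{-1}Y_M$ are bounded, uniformly over $\mu$ and over covariances $tK$ with $0\le t\le1$. In this step only, bounds may depend on $N$ and $K$.

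Repeated use of $\nabla_\mu\langle F\rangle=\langle\nabla F\rangle+\mathrm{cov}(\epsilon,F)$ shows that each $\mu$-derivative of $\hat h_i$ is at most a constant times $\hat h_i$ in absolute value. The same holds with $1-\hat h_i$, so each is $O(\omega_i^{-1})$. Since $H_{ik}=\partial\hat h_i/\partial\mu_k$, the product of $\Omega$ with $H$, or with any fixed derivative of $H$, is bounded.

Lemma S1 gives $H^{-1}\preceq C\Omega$, so $\det(\Omega H)$ is bounded below. By Cramer's rule, $(\Omega H)^{-1}$ is bounded. Writing $H^{-1}=(\Omega H)^{-1}\Omega$ shows that $v_M$ is bounded, and the claim follows from (7).

*Step 3: the process.* Let $\eta_t$, for $0\le t\le1$, be a Brownian motion started at $\mu$ with covariance $tK$. Reweight its law in proportion to $f(\eta_1)$. Given the past at time $t$, the variable $\eta_1$ then has the law of $\eta$ given $w$ under the parameter $\{\eta_t,(1-t)K\}$. Let a subscript $t$ denote evaluation at this parameter.

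The process $s_t$ is the conditional mean of $\epsilon(\eta_1)$. It is therefore a martingale, and its quadratic variation is $H_tKH_t\,dt$. By Itô's formula and (9), the drift of $\mathcal Q_t(M,M)$ for fixed $M$ is $4\,\mathrm{tr}(KY_MH_t^{-1}Y_M)$.

Let $M_t$ solve the linear equation

$$\dot M_t=-2(KY_tH_t^{-1}+H_t^{-1}Y_tK),\qquad M_0=M,$$

where $Y_t$ is $Y_{M_t}$ evaluated at time $t$. By Step 2, $M_t$ is bounded. Its motion adds $2\,\mathrm{tr}(\dot M_tY_t)=-8\,\mathrm{tr}(KY_tH_t^{-1}Y_t)$ to the drift of $\mathcal Q_t(M_t,M_t)$. The resulting local martingale is bounded, so

$$\mathcal Q(M,M)=E\Big\{\mathcal Q_1(M_1,M_1)+4\int_0^1\mathrm{tr}(KY_tH_t^{-1}Y_t)\,dt\Big\}.$$

This is nonnegative by (10). The equation for $M_t$ also gives

$$\mathrm{tr}(AM)=E\Big\{\mathrm{tr}(AM_1)+4\int_0^1\mathrm{tr}(AKY_tH_t^{-1})\,dt\Big\}.$$

By (10) and the Cauchy–Schwarz inequality,

$$\{\mathrm{tr}(AM)\}^2\le\mathcal Q(M,M)\,E\Big[2\,\mathrm{tr}\{(AW^{-1})^2\}+4\int_0^1\mathrm{tr}(AKAH_t^{-1})\,dt\Big],$$

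with $W$ evaluated at $\eta_1$. Lemma S1(d) gives $E(H_t^{-1})\preceq(1-t)K+\langle W^{-1}\rangle$. The last factor is therefore at most $2\langle\mathrm{tr}[\{A(W^{-1}+K)\}^2]\rangle$. ∎

### S4. Comparing two conditional distributions

Fix two parameter values satisfying (C1), and let subscripts 0 and 1 now refer to them. Put

$$\tau^2=\sum_i\frac{(\hat h_{1i}-\hat h_{0i})^2}{\bar h_i(1-\bar h_i)},\qquad \bar h=(\hat h_0+\hat h_1)/2 .$$

This measures how differently the two values predict a further trial.

Let $\nu(w)=\min\{p_0(w),p_1(w)\}$. Call a function $\xi(w)$ *tame* if $\sum_w|\xi|^q\nu\le C_q$ for every $q\ge1$, with $C_q$ depending only on $B$ and $q$. Sums, products and averages of tame functions are tame. We write $\lesssim$ for an inequality which holds up to a tame factor.

We join the two values by a path with two legs in the coordinates $(s,K)$. Given $L\ge1$, put

$$G=(LI+K_0)^{-1}-(LI+K_1)^{-1}.$$

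On the first leg, $s=s_0$ and $(LI+K_t)^{-1}=(LI+K_0)^{-1}-tG$. The matrix harmonic mean is at most the arithmetic mean, so $0\preceq K_t\preceq(1-t)K_0+tK_1$. In particular, the diagonal of $K_t$ is at most $B$. The velocity is $\dot K_t=(LI+K_t)G(LI+K_t)$.

On the second leg, $K=K_1$ and $s$ moves linearly from $s_0$ to $s_1$. Define

$$\mathcal L=\tau+\int_0^1\|V_t^{-1}\dot K_tV_t^{-1}\|_\omega\,dt .$$

**Lemma S3.** *For every $L\ge1$, there is a set of $w$ whose complement has $\nu$-mass at most $C_kL^{-k}$ for every $k$, and on which*

$$\max(\mathcal L,\rho)\le L^4(1+\tau).$$

*Proof. Step 1: weights.* By convexity, the weights on both legs are at most $\max(\omega_{0i},\omega_{1i})$. In this proof, $\Omega$ denotes the diagonal matrix of these maxima. Jensen's inequality gives $\omega_{ji}\le\langle W_i^{-1}\rangle_j$, which is tame by (C1). Minkowski's inequality then gives $\|\Omega Y\|\lesssim\|Y\|$ for every nonrandom matrix $Y$. For symmetric $Y$, also $\|Y\|_\omega\le\|\Omega Y\|$.

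On the second leg, concavity gives $\hat h_i(1-\hat h_i)\ge2\min(t,1-t)\,\bar h_i(1-\bar h_i)$. The actual weights $\Omega_t$ on that leg therefore satisfy

$$\int_0^1\|\Omega_t^{1/2}\Delta s\|\,dt\le C\tau.\tag{11}$$

*Step 2: monotonicity on the first leg.* Fix $t$ and suppress it. Write $\dot K=M'+M''$, where

$$M'=L^2G,\qquad M''=L(KG+GK)+KGK .$$

Put $x_0=\|G\|$, $x_1=\|V^{-1/2}G\|$ and $x_2=\|V^{-1/2}GV^{-1/2}\|$. These are nonrandom, and $x_2\le x_1\le x_0$.

Lemma 1 with $A=V^{-1}M'V^{-1}$, together with Lemma S1(b), gives $L^4x_2^2\lesssim\mathcal Q(M',M')$. Lemma S2(c) gives

$$\big|\mathcal Q(M',M'')-L^3\mathrm{tr}(GHKGH)-\tfrac12L^2\mathrm{tr}(GHKGKH)\big|\lesssim L^2x_2(Lx_1+x_0).$$

Now substitute $HK=I-HU$, and use $UHU\preceq C\Omega$ and $H\preceq V^{-1}$. This gives

$$|\mathrm{tr}(GHKGH)-\|H^{1/2}G\|^2|\le\|H^{1/2}GH^{1/2}\|\,\|H^{1/2}UGH^{1/2}\|\lesssim x_2x_1,$$

$$|\mathrm{tr}(GHKGKH)-x_0^2|\le2|\mathrm{tr}(GHUG)|+|\mathrm{tr}(GHUGUH)|\lesssim x_1x_0+x_2x_0.$$

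Since $H^{-1}\preceq K+C\Omega$, we also have

$$x_1^2\le\|H^{1/2}G\|\,\|H^{-1/2}V^{-1}G\|\lesssim\|H^{1/2}G\|\,x_1 .$$

Put $Q=L^4x_2^2+L^3x_1^2+L^2x_0^2$. Each of $L^3x_2x_1$, $L^2x_1x_0$ and $L^2x_2x_0$ is at most $L^{-1/2}Q$. Hence there is a tame $\xi_t\ge1$ with

$$\mathcal Q(M',\dot K)\ge(\xi_t^{-1}-\xi_tL^{-1/2})Q.$$

If $4\xi_t^4\le L$, the right side is at least $Lx_0^2$. Otherwise we use $Q\le3L^4x_0^2$ and $L<4\xi_t^4$. In both cases,

$$\mathcal Q(M',\dot K)\ge(L-C\xi_t^{17})x_0^2 .$$

Restrict from now on to the set where the tame function $C\int_0^1\xi_t^{17}dt$ is at most $L/2$. Since $\mathcal Q(M',\dot K)=-\frac12L^2\mathrm{tr}(G\dot H)$, integration gives

$$\|G\|^2\le L\,\big|\mathrm{tr}[G\{H(s_0,K_1)-H_0\}]\big|.\tag{12}$$

*Step 3: bounding $G$.* We have $\mathrm{tr}(GH)=\langle F\rangle$ for $F=\mathrm{tr}(GW)-\tilde\epsilon^\top G\tilde\epsilon$. Since $\mathrm{cov}(\epsilon)\preceq I$, this function has $\mathcal E(F)\le C\|G\|^2$. Lemma S2(a) and (11) give

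$$\big|\mathrm{tr}[G\{H_1-H(s_0,K_1)\}]\big|\le C\tau\|G\|.$$

At each endpoint $j=0,1$,

$$s_j^\top Gs_j-\mathrm{tr}(GH_j)=\langle\epsilon^\top G\epsilon-\mathrm{tr}(GW)\rangle_j,\qquad Gs_j=\langle G\epsilon\rangle_j .$$

Both are $\lesssim\|G\|$ in size, by the moment bounds of Section S1 and $\nu\le p_j$. Finally, $\Delta(s^\top Gs)=\Delta s^\top G(s_0+s_1)$ and $\|\Delta s\|\le\tau$. Thus (12) yields $\|G\|\lesssim L(1+\tau)$. As $\|V_t^{-1}\dot K_tV_t^{-1}\|\le L^2\|G\|$, we conclude that

$$\mathcal L\lesssim L^3(1+\tau).\tag{13}$$

*Step 4: bounding $\rho$.* Integrating Lemma S2(a)–(b) along the path gives, for any $b$ and any symmetric $A$,

$$|b^\top\Delta\hat\eta|\le C\mathcal L\|\Omega^{1/2}b\|,\qquad|\mathrm{tr}\{A\,\Delta\mathrm{cov}(\eta)\}|\le C\mathcal L\|\Omega A\|.\tag{14}$$

These bounds hold for each $w$, so $b$ may depend on $w$. Choose

$$c=\bar V^{-1}\Delta\mu,\qquad A=\bar V^{-1}\Delta K\bar V^{-1},\qquad b=A(\hat u_0+\hat u_1),$$

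where $\hat u_j=\hat\eta_j-\mu_j$. Then $\rho^2=c^\top\Delta\mu+\mathrm{tr}(A\Delta K)$, and

$$c^\top\Delta\mu=c^\top\Delta\hat\eta-c^\top\Delta\hat u,$$

$$\mathrm{tr}(A\Delta K)=\mathrm{tr}\{A\,\Delta\mathrm{cov}(\eta)\}+b^\top\Delta\hat\eta-b^\top\Delta\mu-\Delta\langle u^\top Au-\mathrm{tr}(AK)\rangle .$$

We have $K_j\preceq2\bar V$, and $\bar V^{1/2}A\bar V^{1/2}$ has operator norm at most two. Gaussian moment bounds and Jensen's inequality therefore show that each of

$$c^\top\hat u_j,\qquad \Delta\mu^\top A\hat u_j,\qquad \langle u^\top Au-\mathrm{tr}(AK)\rangle_j$$

is $\lesssim\rho$ in absolute value. Similarly, $(A\hat u_j)_i^2\lesssim(A\bar VA)_{ii}$, so $\|\Omega^{1/2}b\|\lesssim\rho$. Also $\|c\|,\|A\|\le\rho$. Hence (14) gives $\rho^2\lesssim\rho(1+\mathcal L)$.

Together with (13), this shows that $\max(\mathcal L,\rho)\le\xi L^3(1+\tau)$ for a tame $\xi$. Restrict further to $\xi\le L$. Markov's inequality bounds the $\nu$-mass removed by both restrictions. ∎

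### S5. Proof of Theorem 1(ii)

We may assume that $\rho$ exceeds any given constant. Individual trials can be simulated from their binomial totals, and discarding data can only increase the affinity $\sum(p_0p_1)^{1/2}$. Over any set of outcomes, the Cauchy–Schwarz inequality gives

$$\sum(p_0p_1)^{1/2}\le\Big\{2\sum\min(p_0,p_1)\Big\}^{1/2}.\tag{15}$$

**Under (C2a).** Let $w$ and $w'$ be the first and second trials. Lemma S3 with $L=\rho^{1/8}$ gives $1+\tau\ge\rho^{1/2}$, outside a set of $\nu$-mass at most $C_k\rho^{-k}$. For such $w$, put

$$T=\sum_ic_i(w_i'-\bar h_i),\qquad c_i=\frac{\Delta\hat h_i}{\bar h_i(1-\bar h_i)} .$$

Then $|c_i|\le4$, and the conditional means of $T$ under the two parameter values are $\pm\tau^2/2$. The deviation of $T$ from its mean under value $j$ is

$$\sum_ic_i\{w_i'-h(\eta_i)\}+\sum_ic_i\{h(\eta_i)-\hat h_{ji}\}.$$

Apply Bernstein's inequality given $\eta$ to the first sum, and Lemma S1(a) to the second. For $q=2,4,8,\ldots$, the $q$th moment of the deviation is then at most $C_q\langle(1+\sum_ic_i^2W_i)^{q/2}\rangle_j$.

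This is at most $C_q(1+\tau)^q$, by Lemma S1(b), Minkowski's inequality and the bound $\omega_{ji}^{-1}\le2\bar h_i(1-\bar h_i)$. The sign of $T$ is therefore a test whose conditional error probabilities are at most $C_k\rho^{-k}$. Hence $\sum_{w,w'}\min(p_0,p_1)\le C_k\rho^{-k}$, and (15) completes this case.

**Under (C2b).** Keep one trial per observation, and put $\delta=N^{-\kappa}$. Since $\rho^2\le CN$, we may assume that $N$ is large. Let $S$ include each observation independently with probability $\pi\in[1/2,1]$.

*Step 1: the subsample is representative.* Let $O$ have orthonormal columns spanning the column space of $(X,Z)$, and let $O_S$ contain its rows in $S$. Then $O_S^\top O_S$ is a sum of independent positive semidefinite matrices of norm at most $\delta$, and has mean $\pi I$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), $O_S^\top O_S\succeq I/4$ except with probability at most $Ne^{-1/(16\delta)}$.

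On this event, the design restricted to $S$ has leverages at most $4\delta$. Writing $\bar V=I+O\Lambda O^\top$, we also have

$$O_S^\top\bar V_S^{-1}O_S=\{(O_S^\top O_S)^{-1}+\Lambda\}^{-1}\succeq\tfrac14O^\top\bar V^{-1}O.$$

The working distance on $S$ is therefore at least $\rho/4$.

Apply Lemma S3 on $S$ with $L=\rho^{\kappa/32}$, and discard also the outcomes with $\max_{i,j}\omega_{ji}>N^{\kappa/8}$. Outside a set of $\nu$-mass at most $C_k\rho^{-k}$, we obtain

$$1+\tau\ge\rho^{7/8}/4,\qquad\mathcal L\le CN^{\kappa/16}(1+\tau).\tag{16}$$

*Step 2: leave-one-out predictions differ.* Take the upper sign if $w_i=0$ and the lower sign if $w_i=1$. The log odds of success for observation $i$, given the other outcomes in $S$, is $\pm\log\langle e^{\pm\eta_i}\rangle$. Put

$$g_i=\pm\log\langle e^{\pm\eta_i}\rangle-\mathrm{logit}(\hat h_i).$$

This is bounded, by Lemma S1(b). Its derivative along the path of Section S4 equals that of $\langle\psi_i(\eta_i)\rangle$, where

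$$\psi_i(x)=\pm e^{\pm x}/\langle e^{\pm\eta_i}\rangle-\omega_ih(x)$$

and the coefficients are held fixed.

Along the path, $\tilde\eta$ lies in the column space of $O_S$. Thus $\tilde\eta_i=\Pi_i^\top\tilde\eta$, where $\Pi$ is the projection onto that space and $\|\Pi_i\|^2\le4\delta$. Lemma S1 gives $\langle\tilde\eta_i^8\rangle^{1/4}\le C\delta N^{\kappa/8}$.

Each of $e^{\pm x}$, $h$, $1-h$ and $h'$ has relative change at most $|\tilde\eta_i|e^{|\tilde\eta_i|}$ between $\hat\eta_i$ and $\eta_i$. Hence $e^{\pm\eta_i}/\langle e^{\pm\eta_i}\rangle$ and $\omega_iW_i$ are both within $C\langle\tilde\eta_i^8\rangle^{1/8}$ of one in $L_4$. It follows that

$$\langle\psi_i'^4\rangle^{1/2}\le C\delta N^{\kappa/8},\qquad|\langle\psi_i''\rangle|\le C .$$

For a unit vector $c$, the function $F=\sum_ic_i\psi_i(\eta_i)$ therefore has $\mathcal E(F)\le C\delta N^{\kappa/4}$. The matrix $A=V_t^{-1}\dot K_tV_t^{-1}$ satisfies $A=A\Pi$, so $\sum_iA_{ii}^2\le4\delta\|A\|^2$. Consequently $|\langle\mathrm{tr}(A\nabla^2F)\rangle|\le C\delta^{1/2}\|A\|$. Lemma S2 and (16) give

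$$\|\Delta g\|\le C\delta^{1/2}N^{\kappa/8}\mathcal L\le CN^{-\kappa/4}(1+\tau).$$

Let $d_i$ be one minus the affinity of the two leave-one-out distributions of $w_i$. For Bernoulli distributions with logits $x$ and $x'$, both one minus the affinity and the corresponding summand of $\tau^2$ are within constant factors of $\{\int_x^{x'}(h')^{1/2}\}^2$.

A bounded common shift of the logits changes this integral by a bounded factor. A further shift of one logit by $\Delta g_i$ changes it by at most $|\Delta g_i|$. Thus $\tau^2\le C(\sum_id_i+\|\Delta g\|^2)$. For large $\rho$, (16) now yields

$$\sum_{i\in S}d_i\ge\rho.\tag{17}$$

*Step 3: the affinity decreases.* Let $\alpha(S)$ be the affinity of the outcomes in $S$, and let $\mathcal A(\pi)=E\{\alpha(S)\}$. Adding an observation cannot increase $\alpha$. Differentiating the product measure of $S$ therefore gives

$$-\mathcal A'(\pi)\ge E\sum_{i\in S}\{\alpha(S\setminus i)-\alpha(S)\}\ge E\sum_{w_S}\{p_0(w_S)p_1(w_S)\}^{1/2}\sum_{i\in S}d_i .$$

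The second inequality uses $\alpha(S\setminus i)-\alpha(S)=\sum_{w_{S\setminus i}}(p_0p_1)^{1/2}d_i$, followed by the Cauchy–Schwarz inequality over $w_i$.

By (15) and (17), we obtain $-\mathcal A'(\pi)\ge\rho\{\mathcal A(\pi)-C_k\rho^{-k}\}$ on $[1/2,1]$. Hence $\mathcal A(1)\le e^{-\rho/2}+C_k\rho^{-k}$. ∎

### S6. Proofs of the remaining results

**Proof of Theorem 2.** We follow the method of Ibragimov and Has'minskii (1981, Section I.5). For $r\ge1$, consider the shell

$$\Theta_r=\{\Psi\in\Theta:\ r\le1+\rho(\Psi_0,\Psi)<2r\},$$

and put $R_r=R(2r)^a$. Regard $\|\cdot\|_{V_0}$ as a seminorm on $\mathbb R^d$. By (C3), all $\Psi,\Psi'\in\Theta_r$ satisfy

$$\|\Psi-\Psi_0\|_{V_0}\le2rR_r,\qquad\rho(\Psi,\Psi')\le R_r\|\Psi-\Psi'\|_{V_0}.$$

For $\delta\le1$, the shell therefore has a $\delta$-net in the seminorm $R_r\|\cdot\|_{V_0}$ with at most $(T/\delta)^d$ points, where $T=CrR_r^2$.

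Put $\zeta_\Psi=(p_\Psi/p_{\Psi_0})^{1/(2d)}$. Theorem 1(ii) gives $E(\zeta_\Psi^d)\le C_kr^{-k}$ on the shell. The expected maximum over the net is thus at most $C_kT\delta^{-1}r^{-k/d}$.

By (4), the $L_{2d}$ norm of $\zeta_\Psi-\zeta_{\Psi'}$ is at most $C\rho(\Psi,\Psi')$. Chaining through nets of mesh $2^{-l}\delta$ adds at most

$$C\sum_{l\ge0}(2^lT/\delta)^{1/2}\,2^{-l}\delta\le C(T\delta)^{1/2}.$$

With $\delta=r^{-k/(2d)}$, we obtain $E\sup_{\Theta_r}\zeta_\Psi\le C_kR^2r^{1+2a-k/(4d)}$. Since $k$ is arbitrary, summing over dyadic shells proves the first claim. The second follows from $\zeta_{\hat\Psi}\ge1$. ∎

**Proof of Corollary 1.** Condition (C1) holds with a larger constant, and (C3) holds with $R=B^2$ and $a=0$. Throughout $\Theta$, $\rho^2$ is within constant factors of $\Delta\Psi^\top\mathcal I\,\Delta\Psi$. Since $\Theta$ is bounded, Theorem 2 gives

$$E\{(\hat\Psi-\Psi)^\top(I+\mathcal I)(\hat\Psi-\Psi)\}\le C.$$

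The upper bound follows by the Cauchy–Schwarz inequality.

For the lower bound, take $c\neq0$ and let $\Psi_0$ have $\beta=0$ and $\Sigma_j=I$. Put $\Psi_1=\Psi_0+\varepsilon(I+\mathcal I)^{-1}c/\sigma(c)$. For a small constant $\varepsilon$, we have $\Psi_1\in\Theta$, $\rho\le C\varepsilon$ and $c^\top\Delta\Psi=\varepsilon\sigma(c)$. By Theorem 1(i), the total variation distance is at most $1/2$. Every estimator therefore errs by at least $\varepsilon\sigma(c)/2$ with probability at least $1/4$ at one of the two values. ∎

**Proof of Theorem 3.** Selecting a model that strictly contains $\mathcal M_0$ requires $\sup_\Theta\zeta_\Psi\ge e^{\gamma/(4d)}$. Selecting an underfitted model requires $\zeta_\Psi\ge e^{-\gamma/4}$ at some $\Psi$ with $\rho(\Psi_0,\Psi)\ge\rho_{\min}$. Theorem 2 and Markov's inequality give

$$\mathrm{pr}(\hat{\mathcal M}\ne\mathcal M_0)\le C_kR^2\big\{e^{-\gamma/(4d)}+e^{\gamma/4}(1+\rho_{\min})^{-k}\big\}.$$

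Taking $k$ large proves (ii). With $R=1+BN$, it also proves (i).

For (iii), let $\Psi_1$ be an underfitted value with $\rho(\Psi_0,\Psi_1)\le\rho_{\min}+1$. By (C3), $\|(\Delta\mu,\Delta K)\|_V$ is bounded on the segment from $\Psi_0$ to $\Psi_1$. Let $P_t$ be the probability of any nonempty event along this segment. By (3) and Hölder's inequality, $|\dot P_t|\le CqP_t^{1-1/q}$.

Choosing $q=2+\log(1/P_t)$ shows that $\log\{2+\log(1/P_t)\}$ has a bounded derivative. Thus $P_0\to0$ implies $P_1\to0$. Apply this to the event that the rule does not select $\mathcal M_0$. ∎
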